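# On the superlinear convergence of a safeguarded quasi-Newton trust region algorithm for composite nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher's second order correction algorithm for minimizing $f(x)+h(c(x))$ is studied with PSB updates in place of second derivatives. Two safeguards are added, one on the length of the correction and one on increases of the radius. It is proved that, if the iterates converge, they do so Q-superlinearly for every initial matrix, provided that $h$ is finite, convex and semialgebraic, $f$ and $c$ have Hölder continuous second derivatives, and the limit has quadratic growth and a unique multiplier. Neither strict complementarity nor a rank condition is needed. Other finite convex functions $h$ are covered under error bounds. Without the first safeguard, the PSB algorithm can converge only linearly on a nondegenerate problem.

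*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Quasi-Newton Methods, Superlinear Convergence.

## 1. Introduction

We consider the problem

$$\min_x\ \phi(x)\equiv f(x)+h(c(x)),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $h:\mathbb R^m\to\mathbb R$ is convex. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put $L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $W=\nabla_x^2L$. Then $\partial\phi(x)=g(x)+A(x)^T\partial h(c(x))$. A subscript $k$ or a star denotes evaluation at $x_k$ or $x^*$. We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\|\cdot\|$ for the arbitrary norm that defines the trust region.

Given $x_k$, a radius $\rho_k>0$ and a symmetric matrix $B_k$, the algorithm of Fletcher [6] forms the models

$$\ell_k(s)=f_k+g_k^Ts+h(c_k+A_ks),\qquad \psi_k(s)=\ell_k(s)+\tfrac12s^TB_ks.$$

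Let $d_k$ be a global minimizer of $\psi_k$ subject to $\|s\|\le\rho_k$. The calculation stops if $\Delta_k=\psi_k(0)-\psi_k(d_k)$ is zero. There are a multiplier $\mu_k$ and a normal vector $\nu_k$ to the trust region at $d_k$ such that

$$\mu_k\in\partial h(c_k+A_kd_k),\qquad g_k+B_kd_k+A_k^T\mu_k+\nu_k=0.\tag{1.2}$$

With $w_k=c(x_k+d_k)-c_k-A_kd_k$, the corrected step $\delta_k$ is a global minimizer of

$$\hat\psi_k(s)=f_k+g_k^Ts+\tfrac12s^TB_ks+h(c_k+A_ks+w_k)\tag{1.3}$$

subject to $\|s\|\le\rho_k$. Define

$$r_k(s)=\frac{\phi(x_k)-\phi(x_k+s)}{\Delta_k},\qquad r_k^e=r_k(d_k)+\frac{\hat\psi_k(d_k)-\hat\psi_k(\delta_k)}{\Delta_k}.$$

The following iteration includes Fletcher's rules, as given in [14].

**Algorithm**

*Step 1.* Compute $d_k$ and $\mu_k$. If $r_k(d_k)\ge0.25$, set $s_k=d_k$ and go to Step 3.

*Step 2.* Compute $\delta_k$. Set $s_k=\delta_k$ if $r_k^e\in[0.75,1.25]$, and $s_k=d_k$ otherwise.

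*Step 3.* Set $x_{k+1}=x_k+s_k$ if $r_k(s_k)>0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* If $r_k(s_k)<0.25$, choose $\rho_{k+1}\in[0.1\|s_k\|,0.5\|s_k\|]$. Otherwise choose $\rho_{k+1}\in[\rho_k,4\rho_k]$. Form $B_{k+1}$.

We consider two choices of the matrices.

**(N)** $B_k=W(x_k,\lambda_k)$, where $\lambda_1$ is arbitrary, $\lambda_{k+1}=\mu_k$ if $x_{k+1}\ne x_k$, and $\lambda_{k+1}=\lambda_k$ otherwise.

**(P)** $B_1$ is any symmetric matrix, and every iteration applies the PSB formula

$$B_{k+1}=B_k+\frac{p_ks_k^T+s_kp_k^T}{|s_k|^2}-\frac{(p_k^Ts_k)s_ks_k^T}{|s_k|^4},\tag{1.4}$$

where $p_k=\nabla_xL(x_k+s_k,\mu_k)-\nabla_xL(x_k,\mu_k)-B_ks_k$.

Yuan [14] proves superlinear convergence for $B_k=W(x_k,\lambda_k)$. He assumes that $h$ is polyhedral, that $f$ and $c$ are three times continuously differentiable, that strict complementarity and second order sufficiency hold at the limit $x^*$, that $A^*$ has rank $m$, and that $\lambda_k$ tends to the optimal multiplier. He also proposes the PSB formula, and leaves open whether it makes $B_k$ accurate enough for his analysis.

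The local theory of full steps has advanced since then. Womersley [13] treats nondegenerate composite problems. Bonnans [2] needs only second order sufficiency and a unique multiplier in nonlinear programming. Burke and Engle [4] and Sarabi [12] treat piecewise linear-quadratic $h$, possibly extended valued, and [12] obtains Bonnans' result for that class. Hang and Sarabi [8] dispense with uniqueness of the multiplier by using a stabilized subproblem. These analyses have no acceptance test, and the quasi-Newton theorems of [4, 12] take a condition of Dennis–Moré type as a hypothesis. Han [7] proves local superlinear convergence of variable metric methods for nondegenerate nonlinear programs when the initial matrix is accurate. Results for globalized quasi-Newton methods include those of Powell [11] for smooth functions, and of Ouyang and Milzarek [10] for the case $c(x)=x$. We know of no such result for (1.1) with nonlinear $c$, nonpolyhedral $h$ and an arbitrary initial matrix.

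We answer Yuan's question in two parts. As it stands, the PSB algorithm can converge only linearly under his hypotheses on the problem (Section 3). Superlinear convergence is obtained, for a much larger class of problems, by adding two rules.

**(S1)** In the minimization of (1.3), impose also

$$\|s-d_k\|\le\frac{\min\{\|d_k\|,\|d_k\|^{3/2}\}}{2+|B_k|_F}.$$

**(S2)** Allow $\rho_{k+1}>\rho_k$ only if $\|s_k\|=\rho_k$.

We call the result the *safeguarded algorithm*. For the infinity norm, (S1) adds only simple bounds. It is related to the practice of discarding long corrections [9]. Fletcher already applies (S2) when the ratio exceeds $0.75$.

Let $\Lambda^*=\{\lambda\in\partial h(c^*):g^*+A^{*T}\lambda=0\}$ and $G^*=\{u:\phi'(x^*;u)\le0\}$. Our hypotheses are as follows.

**(H1)** The algorithm generates an infinite sequence $x_k\to x^*$, with $x_k\ne x^*$ for all $k$.

**(H2)** There is $\gamma>0$ such that, for all $x$ near $x^*$,

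$$\phi(x)-\phi^*\ge\gamma|x-x^*|^2,\tag{1.5}$$

$$\operatorname{dist}(0,\partial\phi(x))\ge\gamma|x-x^*|.\tag{1.6}$$

**(H3)** $W(x^*,\lambda)$ is the same matrix $W^*$ for all $\lambda\in\Lambda^*$. This holds, for example, if the multiplier is unique.

**(H4)** The second derivatives of $f$ and $c$ are Hölder continuous near $x^*$, and there are $C,\alpha>0$ such that

$$\operatorname{dist}(\lambda,\Lambda^*)\le C\big(|y-c^*|+|g^*+A^{*T}\lambda|\big)^\alpha\quad\text{if }|y-c^*|\le1,\ \lambda\in\partial h(y).\tag{1.7}$$

Hypothesis (H4) is needed only for (P). Section 2 states the lemmas and proves the theorems, Section 3 gives examples, and the Appendix contains the proofs of the lemmas.

## 2. The result

Throughout, $C$ denotes a positive constant that is independent of $k$ and may change from one occurrence to the next. The first lemma shows that (1.6) and (1.7) are often automatic. The first assertion of its part (2) adapts a theorem of Drusvyatskiy and Ioffe [5], in which the whole objective function is semialgebraic.

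**Lemma 2.1.** *Let $\Lambda^*$ be nonempty.*

(1) *If (H3) holds and $u^TW^*u>0$ for all nonzero $u\in G^*$, then (H2) holds.*

(2) *If $h$ is semialgebraic, then (1.5) implies (H2), possibly with a smaller $\gamma$. Moreover (1.7) holds.*

(3) *If $A^*$ has rank $m$, then (H3) and (1.7) hold.*

The remaining lemmas assume (H2) and (H3), and those about iterates also assume (H1). Put $a(x)=(\phi(x)-\phi^*)^{1/2}$ and

$$a_k=a(x_k),\qquad e_k=|x_k-x^*|,\qquad t_k=|d_k|,\qquad\theta_k=|(B_k-W^*)d_k|/t_k.$$

The sequence $a_k$ is nonincreasing, and $e_k\le Ca_k$ for large $k$. On the compact set of triples $(x,y,\lambda)$ with $|x-x^*|\le1$, $|y-c^*|\le1$ and $\lambda\in\partial h(y)$, define

$$R(x,y,\lambda)=|x-x^*|+|y-c^*|+|g^*+A^{*T}\lambda|,$$

$$\omega(\zeta)=\min\{\zeta,1\}+\max\{|W(x,\lambda)-W^*|:R(x,y,\lambda)\le\zeta\}.$$

The function $\omega$ is bounded and nondecreasing. By (H3) and compactness, $\omega(\zeta)\to0$ as $\zeta\to0$. Under (H4), after reducing $\alpha$ if necessary, we have

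$$\omega(\zeta)\le C\zeta^\alpha\quad(\zeta\ge0),\qquad0<\alpha\le\tfrac12.\tag{2.1}$$

**Lemma 2.2.** *There is $\sigma>0$ such that, for all $x$ near $x^*$ and $0\le\tau\le a(x)$,*

$$\min_{|s|\le\tau}\phi(x+s)\le\phi(x)-\sigma\tau a(x).$$

The next lemma replaces the rank condition. It shows that a short correction can compensate for the curvature of $c$, for any convex $h$.

**Lemma 2.3.** *Let $t=|s|>0$, let $\zeta=(|x-x^*|+t+|y-c^*|)^{1/4}$ be sufficiently small, and put*

$$w=c(x+s)-c(x)-A(x)s,\qquad\kappa=\tfrac12s^TW^*s-[f(x+s)-f(x)-g(x)^Ts].$$

*For either choice of sign there is $z$ with $|z|\le t^{7/4}$ and*

$$g(x)^Tz+h(y\pm w+A(x)z)\le h(y)\pm\kappa+Ct^2\omega(C\zeta).\tag{2.2}$$

*Further, there is $\tilde x$ with $|\tilde x-x-s|\le t^{7/4}$ and*

$$\phi(\tilde x)\le f(x)+g(x)^Ts+h(c(x)+A(x)s)+\tfrac12s^TW^*s+Ct^2\omega\big(C(|x-x^*|+t)^{1/4}\big).\tag{2.3}$$

**Lemma 2.4.** *The safeguarded algorithm with (N) or (P) has the following properties.*

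(1) *$d_k\to0$.*

(2) *$a_k\le C\exp(-\sqrt k/C)$.*

(3) *With (N), $B_k\to W^*$.*

(4) *With (P) and (H4), the matrices $B_k$ are bounded and $\sum_k\theta_k^2<\infty$.*

**Lemma 2.5.** *Suppose that $B_k$ is bounded, $\theta_k\to0$ and $d_k\to0$, and that one of the following holds.*

(a) *Rule (S1) is used.*

(b) *Rule (S1) is not used, $B_k\to W^*$, the computed steps $\delta_k$ tend to zero, and $W^*$ is positive definite on the span of $G^*$.*

*Then $r_k(s_k)\ge0.25$ for all large $k$, and $s_k-d_k=o(t_k)$.*

**Lemma 2.6.** *If $B_k$ is bounded and $d_k\to0$, then, for all large $k$ with $\|d_k\|<\rho_k$,*

$$|x_k+d_k-x^*|^2\le C\big[\theta_k^2+\omega\big(C(e_k+t_k)^{1/4}\big)\big]t_k^2.\tag{2.4}$$

**Theorem 2.7.** *Let $h$ be any finite convex function, and let the safeguarded algorithm satisfy (H1)–(H3). Suppose that it uses (N), or that it uses (P) and (H4) holds. Then, for all large $k$, the trial step is accepted and $\|d_k\|<\rho_k$, and $e_{k+1}/e_k\to0$. In the case of (P),*

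$$S\equiv\sum_{k=1}^\infty\Big(\frac{e_{k+1}}{e_k}\Big)^2<\infty,\qquad e_{k+1}\le e_1\Big(\frac Sk\Big)^{k/2}.\tag{2.5}$$

**Proof.** By Lemma 2.4, Lemma 2.5(a) applies. Hence, from some iteration on, every step is accepted and the radius is never reduced. Since $d_k\to0$, we have $\|d_k\|<\rho_k$ for large $k$. Lemma 2.6 and $s_k-d_k=o(t_k)$ now give $e_{k+1}=o(t_k)$. Thus $t_k\le e_k+e_{k+1}+o(t_k)$ implies $t_k\le2e_k$ for large $k$, so $e_{k+1}=o(e_k)$.

In the case of (P), we combine (2.4) with (2.1) and the bound $|s_k-d_k|\le Ct_k^{3/2}$ from (S1). This yields

$$(e_{k+1}/e_k)^2\le C(\theta_k^2+e_k^{\alpha/4})$$

for large $k$. The right side is summable by parts (2) and (4) of Lemma 2.4. The second part of (2.5) is the arithmetic–geometric mean inequality applied to the first $k$ terms of $S$. □

**Corollary 2.8.** *Let $h$ be finite, convex and semialgebraic, and let $f$ and $c$ have Hölder continuous second derivatives near $x^*$. Suppose that (1.5) holds and that the multiplier at $x^*$ is unique. Then every sequence of the safeguarded PSB algorithm that satisfies (H1) satisfies (2.5), whatever the initial matrix.*

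**Proof.** Apply Lemma 2.1(2) and Theorem 2.7. □

The corollary covers all polyhedral functions, the Euclidean and nuclear norms, and the largest eigenvalue of a symmetric matrix. When the matrices converge, the same lemmas extend Yuan's theorem without any change to the algorithm.

**Theorem 2.9.** *Let $h$ be any finite convex function, and let the algorithm without safeguards satisfy (H1). Suppose that $\Lambda^*$ is nonempty, that (H3) holds, and that $W^*$ is positive definite on the span of $G^*$. If $B_k\to W^*$ and the computed steps $d_k$ and $\delta_k$ tend to zero, then $e_{k+1}/e_k\to0$.*

**Proof.** Lemma 2.1(1) gives (H2). Repeat the first paragraph of the proof of Theorem 2.7, using Lemma 2.5(b). □

In the setting of [14], strict complementarity makes $G^*$ a subspace, the rank condition gives (H3), and convergence of the multipliers gives $B_k\to W^*$. That the steps tend to zero is asserted in [14, Lemma 2.3]. The Taylor expansions in the proof of that lemma already use this property, so we have stated it as a hypothesis.

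## 3. Discussion

Rule (S1) cannot be omitted from Theorem 2.7. Take the infinity norm, $x=(\xi_1,\xi_2,\xi_3)$ and

$$f(x)=\xi_2^2+\xi_3^2,\qquad c(x)=\xi_1-\xi_2^2-\xi_3^2,\qquad h(y)=10|y|.$$

At $x^*=0$ we have $A^*=(1,0,0)$, $\Lambda^*=\{0\}$ and $W^*=\operatorname{diag}(0,2,2)$. All the hypotheses of [14] on the problem hold. Suppose that

$$x_k=(b^2,b,0),\qquad0<b\le\tfrac14,\qquad\rho_k=4b,\qquad B_k=\operatorname{diag}(0,2,0).$$

For $s=(u_1,u_2,u_3)$ we have $\psi_k(s)=(b+u_2)^2+10|u_1-2bu_2|$. Without (S1), the next two iterations can be as follows.

| | iteration $k$ | iteration $k+1$ |
|---|---|---|
| $\rho$ | $4b$ | $b/2$ |
| $d$ | $(-2b^2,-b,b/3)$ | $(-b^2,-b/2,0)$ |
| $\Delta$ | $b^2$ | $3b^2/4$ |
| $r(d)$ | negative | negative |
| $w$ | $-10b^2/9$ | $-b^2/4$ |
| $s=\delta$ | $(-8b^2/9,-b,0)$ | $(-3b^2/4,-b/2,0)$ |
| $r^e$ | $8/9$ | $1$ |
| $r(s)$ | $-1/9$ | $1$ |
| next radius | $0.5\Vert s\Vert=b/2$ | $4\rho=2b$ |

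Each $d$ and $\delta$ is a global minimizer of its subproblem, and the radii obey the rules in [14] as well as (S2). In both iterations $\mu=0$ and the third component of $s$ is zero, so $p=0$ and the matrix does not change. Thus $x_{k+2}=(b^2/4,b/2,0)$, and the cycle repeats with $b$ halved. The convergence is only linear, although the multipliers are exact.

Updating along $d_k$ instead of $s_k$ does not help. The same cycle then arises from $d_k=(-2b^2,-b,0)$ and $\delta_k=(-b^2,-b,b)$ in the first column. Both versions of the example use the freedom to choose among several solutions of a subproblem. We do not know whether failure is possible when these solutions are always unique.

Some restriction on multiple multipliers is also needed in Theorem 2.9. Let $n=1$, $f=0$, $c(x)=(x^2/2,x^2)$ and $h(y)=\max\{y_1,y_2\}$. Then $W(0,\lambda)>0$ for every $\lambda\in\Lambda^*$, but (H3) fails. Take $B_k=W(x_k,\lambda)=3/2$ with $\lambda=(\frac12,\frac12)\in\Lambda^*$, and $\rho_1\ge|x_1|$. Every iteration then has $r_k(d_k)=16/15$ and $x_{k+1}=x_k/3$.

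Rule (S2) is used only to prove that $d_k\to0$. Like [14], this paper concerns the rate of convergence of a convergent sequence, and it assumes that the subproblems are solved globally. We have not considered local or inexact solutions of the subproblems.

## Appendix – Proofs of the lemmas

We use three elementary facts. For $\lambda\in\partial h(y)$ and all $x$, convexity gives

$$\phi(x)\ge L(x,\lambda)+h(y)-\lambda^Ty.\tag{A.1}$$

Since $h$ is locally Lipschitz, for $x$ near $x^*$, small $s$ and $|z|\le|s|$ we have

$$\phi(x+s)=f(x)+g(x)^Ts+h(c(x)+A(x)s)+O(|s|^2),\tag{A.2}$$

$$\phi(x+s+z)=f(x+s)+g(x)^Tz+h(c(x+s)+A(x)z)+O(|s||z|).\tag{A.3}$$

**Proof of Lemma 2.1.** (1) Consider any sequence $x_j\to x^*$ with $\tau_j=|x_j-x^*|>0$ and $(x_j-x^*)/\tau_j\to u$. If $\phi(x_j)-\phi^*\le C\tau_j^2$, then $u\in G^*$, so $u^TW^*u>0$. Also (A.1), with $y=c^*$ and $\lambda\in\Lambda^*$, gives

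$$\phi(x_j)-\phi^*\ge(\tfrac12u^TW^*u+o(1))\tau_j^2.$$

This proves (1.5).

If (1.6) fails for every $\gamma$, there is such a sequence with $\lambda_j\in\partial h(c(x_j))$ and $\nabla_xL(x_j,\lambda_j)=o(\tau_j)$. The cluster points of $\lambda_j$ lie in $\Lambda^*$. Hence (A.1), with $x=x^*$ and $y=c(x_j)$, gives

$$\phi^*\ge\phi(x_j)+(\tfrac12u^TW^*u+o(1))\tau_j^2.$$

Again $u\in G^*$, so $\phi(x_j)<\phi^*$ for large $j$. This contradicts (1.5).

(2) Let $\bar f(u)$ and $\bar c(u)$ be the second order Taylor polynomials of $f(x^*+u)$ and $c(x^*+u)$. Consider the semialgebraic set of all $(u,y,\lambda,\epsilon)$ with

$$u\ne0,\quad\lambda\in\partial h(y),\quad|y-\bar c(u)|\le\epsilon|u|^2,\quad|g^*+A^{*T}\lambda+W(x^*,\lambda)u|\le\epsilon|u|.$$

If (1.6) fails for every $\gamma$, the closure of this set contains a point $(0,c^*,\bar\lambda,0)$. Every point in the closure of a semialgebraic set is the value at $\tau=0$ of an analytic curve that lies in the set for small $\tau>0$ [1, Proposition 8.1.13].

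Along such a curve $\epsilon=O(\tau)$, and $|u|$ has exact order $\tau^N$ for an integer $N\ge1$. The analytic function $v=y-\bar c(u)$ is $O(\tau^{2N+1})$, so $v'=O(\tau^{2N})$. The Lipschitz function $F(\tau)=\bar f(u)+h(y)$ satisfies, almost everywhere,

$$F'=\nabla\bar f(u)^Tu'+\lambda^Ty'=(g^*+A^{*T}\lambda+W(x^*,\lambda)u)^Tu'+\lambda^Tv'=O(\tau^{2N}).$$

Therefore $\phi(x^*+u)=F(\tau)+o(|u|^2)=\phi^*+o(|u|^2)$, contrary to (1.5).

For (1.7) we use the Łojasiewicz inequality [1, Corollary 2.6.7]. It states that, if $F_1$ and $F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\alpha$ for some $C,\alpha>0$. Take $F_1=\operatorname{dist}(\lambda,\Lambda^*)$ and $F_2=|y-c^*|+|g^*+A^{*T}\lambda|$ on the set of pairs $(y,\lambda)$ in (1.7).

(3) The multiplier $\lambda^*$ is unique, and $|\lambda-\lambda^*|\le C|A^{*T}(\lambda-\lambda^*)|=C|g^*+A^{*T}\lambda|$. □

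**Proof of Lemma 2.2.** Let $\lambda\in\partial h(c(x))$ and $v=\nabla_xL(x,\lambda)$. Applying (A.1) at $x^*$ with $y=c(x)$, and then (1.6), we obtain

$$a(x)^2\le|v||x-x^*|+C|x-x^*|^2\le C|v|^2.$$

Hence $\operatorname{dist}(0,\partial\phi(x))\ge2\sigma a(x)$ near $x^*$, for some $\sigma\in(0,\frac34]$.

Let $s$ minimize $\phi(x+s)+\sigma a(x)|s|$ subject to $|s|\le\tau$. If $|s|=\tau$, comparison with $s=0$ proves the assertion. Otherwise $\operatorname{dist}(0,\partial\phi(x+s))\le\sigma a(x)$. Then $a(x+s)\le\frac12a(x)$, so $\phi(x)-\phi(x+s)\ge\frac34a(x)^2\ge\sigma\tau a(x)$. □

**Proof of Lemma 2.3.** Let $z$ minimize the left side of (2.2) subject to $|z|\le t^{7/4}$, and put $y'=y\pm w+A(x)z$. By the optimality conditions, there is $\lambda\in\partial h(y')$ such that $v=g(x)+A(x)^T\lambda$ satisfies $v^Tz=-t^{7/4}|v|$. Since $h(y')\le h(y)+\lambda^T(y'-y)$, the left side of (2.2) is at most

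$$h(y)\pm\lambda^Tw-t^{7/4}|v|.$$

Taylor's formula for $L(\cdot,\lambda)$ gives

$$\lambda^Tw-\kappa=\int_0^1(1-\tau)\,s^T[W(x+\tau s,\lambda)-W^*]s\,d\tau.\tag{A.4}$$

In particular $|\lambda^Tw-\kappa|\le C_0t^2$ for a constant $C_0$. If $|v|\ge C_0t^{1/4}$, then (2.2) holds even without its last term. If not, then $R(x+\tau s,y',\lambda)\le C\zeta$ for $0\le\tau\le1$, and (A.4) is at most $t^2\omega(C\zeta)$ in modulus. This proves (2.2).

For (2.3), take the plus sign, $y=c(x)+A(x)s$ and $\tilde x=x+s+z$, and use (A.3). The error $O(t^{11/4})$ is absorbed because $t^{3/4}\le\omega(\zeta)$. □

We record two consequences of these lemmas, neither of which uses the safeguards. First, put $\beta_k=1+|B_k|$, and apply Lemma 2.2 with $\tau$ a small fixed multiple of $\min\{\rho_k,a_k/\beta_k\}$. By (A.2), the resulting feasible step has $\psi_k(s)\le\phi(x_k)-\sigma\tau a_k+C\beta_k\tau^2$. Hence, for large $k$,

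$$\Delta_k\ge C^{-1}a_k\min\{\rho_k,a_k/\beta_k\}.\tag{A.5}$$

Secondly, for $x=x_k$ the point $\tilde x$ of (2.3) satisfies $\phi(\tilde x)-\phi^*\ge\frac\gamma2|\tilde x-x_k|^2-a_k^2$, by (1.5). Hence, for large $k$ and small $s$,

$$\tfrac\gamma3|s|^2\le2a_k^2+\big[\ell_k(s)+\tfrac12s^TW^*s-\phi(x_k)\big].\tag{A.6}$$

For $s=d_k$ the bracket is at most $\frac12\theta_kt_k^2$. Thus, if $d_k\to0$, then for large $k$

$$\theta_k\le\gamma/3\quad\Longrightarrow\quad t_k\le Ca_k.\tag{A.7}$$

**Proof of Lemma 2.4.** (1) Rule (S1) gives $\|s_k\|\ge\frac12\|d_k\|$. Fix $\epsilon>0$. For large $k$, every accepted step has $\|s_k\|<\epsilon/4$, because $x_k$ converges. By (S2), the radius can then increase only to a value below $\epsilon$. An iteration with $\|d_k\|\ge\epsilon$ has $\rho_k\ge\epsilon$, rejects its step, and at least halves the radius. So there are only finitely many such iterations.

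(2) The plan of deriving a crude rate before bounding the matrices goes back to Powell [11]. By (1), the multipliers $\mu_k$ are bounded, so $B_k$ is bounded in case (N). In case (P), put $E_k=B_k-W^*$, $v=s_k/|s_k|$ and

$$q_k=\frac{p_k+E_ks_k}{|s_k|}=\int_0^1[W(x_k+\tau s_k,\mu_k)-W^*]v\,d\tau.\tag{A.8}$$

As in the classical analysis [3], formula (1.4) can be written

$$E_{k+1}=(I-vv^T)E_k(I-vv^T)+\big[q_kv^T+vq_k^T-(q_k^Tv)vv^T\big].$$

The two terms are orthogonal in the Frobenius inner product. Therefore

$$|E_{k+1}|_F^2\le|E_k|_F^2-\frac{|E_ks_k|^2}{|s_k|^2}+2|q_k|^2.\tag{A.9}$$

As $q_k$ is bounded, $\beta_k\le C\sqrt k$ in both cases.

Let $k$ be large. If the radius is reduced, then $r_k(d_k)<0.25$, so by (A.2)

$$\tfrac34\Delta_k\le\phi(x_k+d_k)-\psi_k(d_k)\le C\beta_kt_k^2.\tag{A.10}$$

Together with (A.5) and $t_k\le C\rho_k$, this gives $t_k\ge a_k/(C\beta_k)$. Hence $\rho_{k+1}\ge0.05\|d_k\|\ge a_k/(C\sqrt k)$. Since $a_k/\sqrt k$ is nonincreasing, induction shows that, for all large $k$,

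$$\rho_k\ge a_k/(C\sqrt k).\tag{A.11}$$

By (A.5), it follows that $\Delta_k\ge a_k^2/(C\sqrt k)$.

Fix a large $k_0$. Among the iterations $k_0,\dots,K-1$, let $N_1$ have $r_k(s_k)\ge0.25$, and let $N_2$ be the number of the others. Then

$$a_K^2\le a_{k_0}^2\exp\Big(-\frac{N_1}{C\sqrt K}\Big),\qquad\frac{a_K}{C\sqrt K}\le\rho_K\le2^{2N_1-N_2}\rho_{k_0}.$$

If $N_1\ge(K-k_0)/4$, the first inequality proves (2). Otherwise $2N_1-N_2\le-(K-k_0)/4$, and the second does.

(3) We first estimate the multipliers, in both cases. Since $\nu_k$ is normal to the trust region, $\rho_k|\nu_k|\le C\nu_k^Td_k$. By (1.2), the convexity of $\ell_k$, (A.2) and $\phi(x_k+d_k)\ge\phi^*$,

$$\nu_k^Td_k\le\ell_k(0)-\ell_k(d_k)-d_k^TB_kd_k\le a_k^2+C(1+\theta_k)t_k^2.$$

Divide by $\rho_k$, and use (A.11) and (1.2). For $0\le\tau\le1$ and large $k$ we obtain

$$R(x_k+\tau s_k,\ c_k+A_kd_k,\ \mu_k)\le C\big(\sqrt k\,a_k+(1+\theta_k)t_k\big).\tag{A.12}$$

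In case (N), $\theta_k$ is bounded, so the right side tends to zero by (1) and (2). Hence $\operatorname{dist}(\mu_k,\Lambda^*)\to0$. Infinitely many steps are accepted, by (H1), so $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$ and $B_k\to W^*$.

(4) Rule (S1) gives $|s_k-d_k|\le Ct_k^{3/2}$ and $|E_k(s_k-d_k)|\le Ct_k^{3/2}$, however large $B_k$ may be. Thus, for large $k$,

$$\theta_k^2\le3|E_ks_k|^2/|s_k|^2+Ct_k.$$

By (A.8), (A.12), (2.1) and $2\alpha\le1$,

$$|q_k|^2\le C(\sqrt k\,a_k)^{2\alpha}+C(1+\theta_k)t_k^{2\alpha}.$$

Substitution in (A.9) yields

$$|E_{k+1}|_F^2\le|E_k|_F^2-\tfrac13\theta_k^2+C(1+\theta_k)t_k^{2\alpha}+C(\sqrt k\,a_k)^{2\alpha}.$$

If $\theta_k>\gamma/3$, the third term on the right is at most $\theta_k^2/12$ for large $k$, because $t_k\to0$. If $\theta_k\le\gamma/3$, it is at most $Ca_k^{2\alpha}$, by (A.7). So, for all large $k$,

$$|E_{k+1}|_F^2\le|E_k|_F^2-\tfrac14\theta_k^2+C(\sqrt k\,a_k)^{2\alpha}.$$

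The last term is summable by (2), which proves (4). □

**Proof of Lemma 2.5.** Only the iterations with $r_k(d_k)<0.25$ need attention. Suppose that there are infinitely many, take all limits along them, and drop the subscript $k$.

By (A.7), $t\le Ca$. Hence (A.5) gives $\Delta\ge at/C$, while (A.10) gives $\Delta\le Ct^2$. Consequently

$$C^{-1}t^2\le\Delta\le Ct^2,\qquad a\le Ct,\qquad e\le Ct.\tag{A.13}$$

Note that $\hat\psi-\psi=O(|w|)=O(t^2)$, uniformly for small arguments. We have $\delta=O(t)$. In case (a) this is immediate. In case (b), $\hat\psi(\delta)\le\hat\psi(d)$ implies $\psi(\delta)\le\phi(x)+Ct^2$. So the bracket in (A.6), for $s=\delta$, is at most $Ct^2+o(|\delta|^2)$, and the claim follows from (A.13).

Let $\kappa$ be the number in Lemma 2.3 that belongs to $x$ and $d$. We show that, if $s=O(t)$ lies in the trust region, then there are $s'$ and $s''$ in the trust region, both within $O(t^{7/4})$ of $s$, such that

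$$\hat\psi(s')\le\psi(s)+\kappa+o(t^2),\qquad\psi(s'')\le\hat\psi(s)-\kappa+o(t^2).\tag{A.14}$$

Apply (2.2) for the step $d$, first with the plus sign and $y=c+As$, and then with the minus sign and $y=c+As+w$. Since $B$ is bounded, this gives points of the form $s+z$, $|z|\le t^{7/4}$, that satisfy the respective inequalities.

To restore feasibility, multiply $s+z$ by $1-\tau$, where $\tau=\|z\|/\|d\|=O(t^{3/4})$. The new point is feasible because $\tau\rho\ge\|z\|$, and it has moved by $O(t^{7/4})$. Let $F$ be either $\psi$ or $\hat\psi$, and let $u=O(t)$. By (A.2) and (A.13), $F(0)-F(u)\le a^2+O(t^2)=O(t^2)$. As $F$ is convex apart from its bounded quadratic term,

$$F((1-\tau)u)\le F(u)+\tau[F(0)-F(u)]+O(\tau t^2)\le F(u)+o(t^2).$$

This establishes (A.14).

Use the first inequality of (A.14) with $s=d$, noting that $s'$ satisfies the bound in (S1) for large $k$. Use the second with $s=\delta$, and call the resulting point $\delta''$. The optimality of $\delta$ and of $d$ then gives

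$$\hat\psi(\delta)=\psi(d)+\kappa+o(t^2),\qquad\psi(\delta'')=\psi(d)+o(t^2).\tag{A.15}$$

From the definitions,

$$\hat\psi(d)-\phi(x+d)=\kappa+\tfrac12d^T(B-W^*)d=\kappa+o(t^2).$$

Hence $r^e\Delta=\phi(x)-\psi(d)+o(t^2)=\Delta+o(t^2)$, and $r^e\to1$ by (A.13).

Next we show that $\delta-d=o(t)$. In case (a) this follows from (S1). In case (b), put $u=\delta''-d$. The midpoint of $d$ and $\delta''$ is feasible and $\ell$ is convex, so

$$\psi(d)\le\tfrac12\psi(d)+\tfrac12\psi(\delta'')-\tfrac18u^TBu.$$

By (A.15), $u^TW^*u\le o(t^2)$. The points $x+d$ and $x+\delta''$ lie within $O(t)$ of $x^*$, and the values of $\phi$ there are at most $\phi^*+O(t^2)$. Therefore the cluster points of $(x+d-x^*)/t$ and of $(x+\delta''-x^*)/t$ belong to $G^*$. Every cluster point of $u/t$ thus lies in the span of $G^*$, where $W^*$ is positive definite, and so it is zero.

Finally, (A.3) gives

$$\hat\psi(d)-\hat\psi(\delta)=\phi(x+d)-\phi(x+\delta)+O(t|\delta-d|).$$

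Hence $r(\delta)-r^e\to0$. For large $k$, Step 2 therefore selects $s_k=\delta_k$, and $r_k(s_k)\to1$ along these iterations. □

**Proof of Lemma 2.6.** Drop the subscript $k$, and put $y=c+Ad$ and $\epsilon=\omega(C(e+t)^{1/4})$, with $C$ sufficiently large. Since $\nu=0$ in (1.2), we have $R(x+\tau d,y,\mu)\le C(e+t)$ for $0\le\tau\le1$. Therefore

$$\nabla_xL(x+d,\mu)=(W^*-B)d+O(\epsilon t).$$

By (A.4), the number $M=L(x+d,\mu)+h(y)-\mu^Ty$ equals $\ell(d)+\frac12d^TW^*d+O(\epsilon t^2)$. Inequality (A.1) and Taylor's formula give, for small $u$,

$$\phi(x+d+u)\ge M-C(\theta+\epsilon)t|u|-C|u|^2.$$

The point $\tilde x$ of (2.3), for $s=d$, satisfies $\phi(\tilde x)\le M+C\epsilon t^2$ and $|\tilde x-x-d|^2\le\epsilon t^2$. It follows that, for a constant $C_1$ and all small $u$,

$$\phi(\tilde x+u)\ge\phi(\tilde x)-C_1|u|^2-C(\theta^2+\epsilon)t^2.$$

Apply Lemma 2.2 at $\tilde x$ with $\tau=b\,a(\tilde x)$, where $b=\min\{1,\sigma/(2C_1)\}$. Comparison with the last inequality yields

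$$\tfrac12\sigma b\,a(\tilde x)^2\le C(\theta^2+\epsilon)t^2.$$

Now (2.4) follows from (1.5) and the bound on $|\tilde x-x-d|$. □
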